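# Learning the Convex Domain of a Reflected Diffusion from Some of Its Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a stationary diffusion with smooth gradient drift and isotropic noise, normally reflected in an unknown convex body $Q\subset\mathbb R^d$. Only its first $k\ge1$ coordinates are ever observed. Among bodies whose boundary contains no segment parallel to the first axis, we prove that the law of the observations determines $Q$, up to an isometry of the hidden coordinates, whenever at most three coordinates are hidden. If $\partial Q$ is $C^2$, it also determines the drift. The number three is sharp: with four or more hidden coordinates there are non-congruent, real-analytic, strictly convex bodies which, with suitable drifts, produce the same observations. In this class, one coordinate therefore always suffices if and only if $d\le4$. Within the same class, polytopes and bodies satisfying a curvature condition at one point are determined in every dimension. In these identifiable cases we give an estimator from one noisy trajectory that is consistent over compact families of models.

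## 1. Introduction

If a particle diffuses inside a convex container and we record nothing but its height, can we recover the shape of the container?

Andersson (2024) constructs predictors whose output is guaranteed to lie in a known convex set $Q$, and tests them on reflected Brownian motions. That thesis ends by asking about learning $Q$ from the observations. If every coordinate is seen without noise, the convex hull of the observations converges to $Q$. The question is much less clear for the incomplete observations that the underlying PD-NJ-ODE framework (Krach et al., 2022) is designed for. The assumptions used in the thesis give every coordinate a chance of being observed. We ask what happens when some coordinates are never observed.

One might expect these coordinates to be lost. The distribution of the height gives only the weighted volumes of the horizontal sections of $Q$, and the weight depends on the unknown drift. Without drift, the height moves independently of the other coordinates until the particle meets the boundary.

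The answer turns out to depend on the number of hidden coordinates. We consider stationary reflected diffusions with smooth gradient drift and isotropic noise, in convex bodies whose boundary contains no vertical segment. In this class we prove the following.

- With at most three hidden coordinates, $Q$ is determined up to an isometry of those coordinates. No smoothness or genericity of $Q$ is needed.
- With four or more hidden coordinates this fails, even for real-analytic strictly convex bodies. With six or more it fails even without drift.
- In every dimension, one coordinate determines each polytope, and each body whose boundary is $C^2$ near its lowest point with distinct positive principal curvatures there.

In the identifiable cases, the drift is also determined if $\partial Q$ is $C^2$. The best prediction of the coordinates that were never observed is then determined as well, up to the same isometry.

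Section 2 discusses earlier work and Section 3 states the results. In Section 4 we show that two models with the same observations carry a common decomposition into equidistant *leaves*. We use it for at most three hidden coordinates in Section 5, for arbitrary dimension in Section 6, and for the drift in Section 7. Section 8 contains the counterexamples and Section 9 the estimator. Section 10 concludes.

## 2. Background

### 2.1 Recovering Geometry from a Random Path

Cholaquidis et al. (2016) estimate a domain from a reflected Brownian path, and Guillaume (2026) studies the recovery of its homology. Both observe all coordinates. Diffusion pore imaging (Laun et al., 2011) recovers a confining boundary from magnetic resonance signals, by probing it in different directions.

The closest problem to ours is scenery reconstruction, where one observes $f(X_t)$ for an unknown function $f$. Matzinger and Lember (2006) treat random walks on cycles. Gross (2020) shows that Brownian motion with a suitable drift on a torus determines a scenery up to translation. There the space and the dynamics are known, and Fourier analysis applies. Here the function is known, while the space and the dynamics are not. Assaad (2026) recovers a geometry from the law of a scalar process constructed to encode it, which is a different observation model. We know of no earlier uniqueness theorem for a convex domain from some coordinates of a reflected diffusion.

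### 2.2 Origins of the Techniques

Describing a function of a Markov process by products of operators goes back to Blackwell and Koopmans (1957). Obtaining distances from unique continuation for waves is the idea of the boundary control method (Belishev, 1987). Proposition 12 rests on an elementary case of Egorov's theorem (see Zworski, 2012). Its conclusion is known as equifocality in the theory of singular Riemannian foliations and submetries (Alexandrino and Töben, 2008; Kapovitch and Lytchak, 2022). Proposition 14 adapts the soul construction of Cheeger and Gromoll (1972). Our first counterexample is in the spirit of transplantation for isospectral drums (Gordon et al., 1992), and the second uses an isoparametric polynomial of Cartan (1940).

## 3. Technical Considerations

### 3.1 The Process and Its Observations

A *model* is a triple $\theta=(Q,V,\sigma)$. Here $Q\subset\mathbb R^d$ is a convex body (compact, with non-empty interior), $V\in C^\infty(\mathbb R^d)$, and $\sigma>0$. The process solves

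$$dX_t=\nabla V(X_t)\,dt+\sigma\,dB_t-\nu_t\,d\Lambda_t,\qquad X_t\in Q,\tag{1}$$

where $B$ is a Brownian motion, $\Lambda$ increases only when $X_t\in\partial Q$, and $\nu_t$ is an outer unit normal at $X_t$. The solution exists and is unique (Tanaka, 1979). It is reversible for the probability measure $\psi^2dx$ on $Q$, where $\psi\propto e^{V/\sigma^2}$. Its Dirichlet form is $\frac{\sigma^2}{2}\int_Q|\nabla f|^2\psi^2$, with domain $H^1$ (Chen, 1993). We always start $X$ in this law. The reflected Brownian motions of Andersson (2024, Section 7.1) correspond to linear $V$.

Fix $k\ge1$ and let $d>k$. The first $k$ coordinates are *observed* and the other $n=d-k$ are *hidden*.

**Assumption 1** *We observe $Y_j=(X_{t_j,1},\dots,X_{t_j,k})+\varepsilon_j$ for $j\ge0$, where $t_0=0$. The gaps $t_{j+1}-t_j$ are i.i.d. and positive. The errors $\varepsilon_j$ are i.i.d. with nowhere vanishing characteristic function. The gaps, the errors and $X$ are independent. The laws of the gaps and errors are known and do not depend on the model.*

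This assumption is in force throughout. It allows equally spaced times, and it allows zero or Gaussian noise. The *output law* is the law of the sequence $(Y_j)$, so the times themselves need not be recorded.

**Assumption 2** *The boundary $\partial Q$ contains no non-degenerate segment parallel to $e_1$.*

This holds for every strictly convex body, and for every polytope with no facet parallel to $e_1$. It holds for any convex body after almost every rotation (Ewald et al., 1970). Some such condition is necessary. Without drift, the first coordinate cannot distinguish a disc from its half $\{x_2\ge0\}$, or the rectangles $[0,1]\times[0,1]$ and $[0,1]\times[0,2]$.

A *hidden isometry* is an isometry of $\mathbb R^d$ that leaves the first $k$ coordinates unchanged. Moving a model by one does not change its output law.

### 3.2 Main Results

**Theorem 1** *Let $(Q_i,V_i,\sigma_i)$, $i=1,2$, be models in dimensions $d_i>k$ that satisfy Assumption 2 and have the same output law. Then $d_1=d_2=:d$ and $\sigma_1=\sigma_2$. Suppose also that one of the following holds:*

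*(a) $d-k\le3$;*

*(b) $Q_1$ is a polytope;*

*(c) $\partial Q_1$ is $C^2$ near a minimiser of $x_1$ on $Q_1$, and its principal curvatures there are positive and pairwise distinct.*

*Then $Q_2=\Phi(Q_1)$ for a hidden isometry $\Phi$. If moreover $\partial Q_1$ is $C^2$, then $\Phi$ can be chosen so that $V_2\circ\Phi-V_1$ is constant on $Q_1$.*

**Theorem 2** *Let $k\ge1$ and $d-k\ge4$. There are two models in $\mathbb R^d$ with $\sigma=1$ whose bodies are strictly convex, have real-analytic boundaries and are not congruent, but whose first $k$ coordinates have the same law as continuous-time processes. If $d-k\ge6$, both models can be taken with $V=0$.*

We give models the topology of Hausdorff convergence of $Q$, locally uniform convergence of $\nabla V$, and convergence of $\sigma$. The Hausdorff distance is denoted by $d_H$.

**Theorem 3** *Let $\Theta$ be a compact family of models in $\mathbb R^d$ satisfying Assumption 2. There are estimators $(\hat Q_N,\hat V_N,\hat\sigma_N)$, computed from $Y_0,\dots,Y_{2N}$, with the following property. If the true model $(Q,V,\sigma)\in\Theta$ satisfies (a), (b) or (c), then almost surely $\hat\sigma_N\to\sigma$ and there are hidden isometries $\Phi_N$ with $d_H(\hat Q_N,\Phi_NQ)\to0$. If moreover $\partial Q$ is $C^2$, they can be chosen so that also $\nabla(\hat V_N\circ\Phi_N)\to\nabla V$ uniformly on $Q$.*

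### 3.3 Some Known Facts

We write $d_E$ for the distance from a set $E$. For a model, let $\mathsf H$ be the self-adjoint operator on $L^2(Q,dx)$ with form

$$\mathfrak h(u,v)=\int\nabla(u/\psi)\cdot\nabla(\bar v/\psi)\,\psi^2dx,\qquad u,v\in H^1 .$$

In the interior, $\mathsf H=-\Delta+W$ with $W=\Delta\psi/\psi$. The unitary map $f\mapsto f\psi$ turns the semigroup of $X$ into $e^{-t\sigma^2\mathsf H/2}$.

**Proposition 4** *Let $E\subset\operatorname{int}Q$ be open and non-empty, $r>0$ and $u\in L^2(Q)$. Then $\cos(t\sqrt{\mathsf H})u$ vanishes on $E$ for all $|t|<r$ if and only if $u$ vanishes on $\{d_E<r\}$.*

The "if" part is finite speed of propagation (Sikora, 2004). The "only if" part is the unique continuation theorem of Tataru (1995), in its semiglobal form (see Laurent and Léautaud, 2023, Sections 3.4–3.5). It says that a solution of $w_{tt}=\Delta w-Ww$ vanishing on $(-r,r)\times E$ vanishes where $d_E+|t|<r$. This is an interior statement, and by convexity the interior distance is Euclidean. Mollifying in time reduces it to smooth solutions.

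**Proposition 5** (Lasry and Lions, 1986) *If $f$ is bounded and uniformly continuous on $\mathbb R^d$, then*

$$f^\epsilon(x)=\sup_z\inf_w\Big\{f(w)+\frac{|z-w|^2}{2\epsilon}-\frac{|x-z|^2}{\epsilon}\Big\}$$

*is $C^{1,1}$ and converges uniformly to $f$ as $\epsilon\to0$.*

We also use the theorem of Moore (1928) that a family of pairwise disjoint triods in the plane, and hence in the 2-sphere, is countable. A triod is a union of three arcs that meet only in a common endpoint.

## 4. From Observations to Leaves

### 4.1 Setting

In Sections 4–7 we fix two models satisfying Assumption 2 with the same output law. By dividing characteristic functions, we may assume that there is no noise. Let $\tau(\lambda)=\mathbb E[e^{-\lambda t_1}]$, which is strictly decreasing on $[0,\infty)$.

**Lemma 6** *We have $\sigma_1=\sigma_2$.*

**Proof** For either model, let $\mu$ be the spectral measure of $\sigma^2\mathsf H/2$ at the vector $x_1\psi$. The numbers $\mathbb E[Y_{0,1}Y_{j,1}]=\int\tau^jd\mu$ determine $\mu$. Moreover $\int\lambda\,d\mu=\frac{\sigma^2}{2}\mathfrak h(x_1\psi,x_1\psi)=\frac{\sigma^2}2$. ■

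We now treat both models at once. Let $\Omega=\Omega_1\sqcup\Omega_2$ be the disjoint union of the interiors of $Q_1$ and $Q_2$. Sums, segments and distances are always formed within one component. We define $\psi$, $W$, $\mathfrak h$ and $\mathsf H$ componentwise.

**Definition 7** *Let $\mathcal M$ be the von Neumann algebra on $L^2(\Omega)$ generated by the bounded functions of $\mathsf H$ and by multiplication by $x_1,\dots,x_k$. A bounded measurable function is* visible *if multiplication by it belongs to $\mathcal M$. A* symmetry *is a unitary operator commuting with $\mathcal M$.*

By the bicommutant theorem, a function is visible exactly when it commutes with all symmetries. Visible functions are closed under bounded Borel operations and bounded pointwise limits. Symmetries preserve $H^1(\Omega)$ and $\mathfrak h$.

**Lemma 8** *Every visible function $f$ satisfies*

$$\int_{\Omega_1}f\psi^2=\int_{\Omega_2}f\psi^2.\tag{2}$$

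**Proof** Let $T=\tau(\sigma^2\mathsf H/2)$ and $\psi_i=\psi\mathbf 1_{\Omega_i}$. For bounded functions $g_j$ of the observed coordinates,

$$\langle g_0Tg_1\cdots Tg_m\psi_i,\psi_i\rangle=\mathbb E\big[g_0(Y_0)\cdots g_m(Y_m)\big],$$

which does not depend on $i$. These products span a unital $*$-algebra. It is weakly dense in $\mathcal M$ because $\tau$ is injective. Hence $\langle A\psi_1,\psi_1\rangle=\langle A\psi_2,\psi_2\rangle$ for all $A\in\mathcal M$. ■

### 4.2 Proving That the Leaves Are Equidistant

We first show that the boundary can be seen. Write $x=(x_1,\bar x)$. Let $a_-(\bar x)<a_+(\bar x)$ be the heights of the endpoints of the chord through $x\in\Omega$ parallel to $e_1$. Let $\mathcal K\subset L^2(\Omega)$ consist of the functions that are constant on each such chord.

**Lemma 9** *Symmetries preserve $\mathcal K$. A bounded function of $\bar x$ that commutes with all symmetries on $\mathcal K$ is visible. In particular, $a_-$ and $a_+$ are visible.*

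**Proof** Every symmetry $U$ preserves the form

$$\mathfrak b(u,v)=\mathfrak h(x_1u,v)-\mathfrak h(u,x_1v)=\int_\Omega(u\,\partial_1\bar v-\bar v\,\partial_1u).$$

Let $\mathcal D$ be the set of $u\in H^1$ for which $\mathfrak b(u,\cdot)$ is continuous in the $L^2$ norm. It contains $C_c^\infty(\Omega)$. For $u\in\mathcal D$, testing against $C_c^\infty(\Omega)$ shows that $\mathfrak b(u,v)=-2\langle\partial_1u,v\rangle$ for all $v\in H^1$. Thus $U$ preserves $\mathcal D$ and commutes with $\partial_1$ on it. It therefore preserves $(\partial_1\mathcal D)^\perp$.

This space is contained in $\mathcal K$, since $C_c^\infty(\Omega)\subset\mathcal D$. Conversely, let $w$ be a polynomial in $\bar x$ on each component. For $u\in\mathcal D$,

$$-\langle\partial_1u,w\rangle=\mathfrak b(u,w)=-2\langle\partial_1u,w\rangle,$$

so $w\perp\partial_1\mathcal D$. Such $w$ are dense in $\mathcal K$, and hence $(\partial_1\mathcal D)^\perp=\mathcal K$.

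The second claim holds because $U$ commutes with $x_1$ and the functions $x_1^jw$, $w\in\mathcal K$, span a dense subspace.

Finally, the projection $\Pi$ onto $\mathcal K$ averages along chords and commutes with $U$. On $\mathcal K$, the operator $\Pi x_1^j$ is multiplication by the mean $m_j$ of $x_1^j$ along the chord. So $m_1=(a_-+a_+)/2$ and $m_2-m_1^2=(a_+-a_-)^2/12$ are visible. ■

It follows that

$$\rho=\min(x_1-a_-,\;a_+-x_1)$$

is visible. It is positive, continuous and concave on each component. It also tends to zero at the boundary. Otherwise some $x\in\partial Q_i$ would be the midpoint of a segment in $Q_i$ parallel to $e_1$, and this segment would lie in $\partial Q_i$, contrary to Assumption 2.

**Definition 10** *We write $x\sim y$ if $f(x)=f(y)$ for every continuous visible $f$. The equivalence classes are called* leaves. *A function is* basic *if it is constant on leaves, and a set is* saturated *if it is a union of leaves.*

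Leaves are compact, since they are closed subsets of level sets of $\rho$.

**Proposition 11** *(i) Every bounded continuous basic function is visible. (ii) Every leaf meets both $\Omega_1$ and $\Omega_2$. (iii) For every leaf $L$, the distance $d_L$ is basic.*

**Proof** The real visible functions in $C_0(\Omega)$ form a closed algebra. It contains $\rho$, and $\rho f$ for every real continuous visible $f$. So it vanishes nowhere and separates leaves. By the Stone–Weierstrass theorem it contains every real basic function in $C_0(\Omega)$. Multiplying by $\min(1,j\rho)$ and letting $j\to\infty$ gives (i).

Take a dense sequence $f_1=\rho,f_2,\dots$ in this algebra. For a leaf $L$, put

$$g=\sum_j2^{-j}\min\big(1,|f_j-f_j(L)|\big).$$

This function is visible, extends continuously to $Q_1\sqcup Q_2$, and vanishes exactly on $L$. If $L$ missed one component, then $(\epsilon-g)_+$ would violate (2) for small $\epsilon$. This proves (ii).

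Let $E=\{g<\epsilon\}$, whose indicator is visible. By Proposition 4, the space of functions vanishing on $\{d_E<r\}$ is the common kernel of the operators $\mathbf 1_E\cos(t\sqrt{\mathsf H})\in\mathcal M$, $|t|<r$. Symmetries preserve this kernel. Hence $\mathbf 1_{\{d_E<r\}}$ is visible for every $r$, and so is $d_E$. Letting $\epsilon\to0$ gives (iii). ■

Part (iii) has three consequences that we use repeatedly.

- *Lifting.* If $x\sim y$ and $x'$ is in the component of $x$, there is $y'\sim x'$ with $|y-y'|\le|x-x'|$.
- The distance from a non-empty saturated set is basic.
- The closure in $\Omega$ and the interior of a saturated set are saturated.

### 4.3 Proving That Lines Stay in Step

Let $\mathcal S$ be the vector space of real basic $C^{1,1}$ functions with compact support in $\Omega$. Define

$$N_x=\{\nabla\phi(x):\phi\in\mathcal S\}.$$

**Proposition 12** *If $x\sim y$, there is a linear isometry $I_{xy}$ of $N_x$ onto $N_y$ with $I_{xy}\nabla\phi(x)=\nabla\phi(y)$ for all $\phi\in\mathcal S$. For $\xi\in N_x$,*

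$$x+\xi\in\Omega\iff y+I_{xy}\xi\in\Omega,\qquad\text{and in that case}\quad x+\xi\sim y+I_{xy}\xi.\tag{3}$$

**Proof** Let $\phi\in\mathcal S$ and $F_t(x)=x+t\nabla\phi(x)$.

*Step 1: a wave packet follows $F_t$.* Let $u\in C_c^\infty(\Omega_i)$ satisfy $F_1(\operatorname{supp}u)\subset\Omega_i$. By convexity, $K=\bigcup_{0\le t\le1}F_t(\operatorname{supp}u)$ is a compact subset of $\Omega_i$. Put $w=e^{i\lambda\phi}u$, and let $v_\lambda(t)=e^{it\Delta/2\lambda}w$ be its free evolution on the whole space. The Fourier transform gives

$$\int e^{i\eta\cdot x}|v_\lambda(t)|^2dx=e^{it|\eta|^2/2\lambda}\int e^{i\eta\cdot x}\,w(x+t\eta/\lambda)\,\overline{w(x)}\,dx\;\xrightarrow{\lambda\to\infty}\;\int e^{i\eta\cdot F_t(x)}|u|^2dx.$$

By Lévy's continuity theorem, $|v_\lambda(t)|^2dx$ converges weakly to the image of $|u|^2dx$ under $F_t$.

Choose $\chi\in C_c^\infty(\Omega_i)$ equal to 1 near $K$. If $\zeta$ is a derivative of $\chi$ of positive order, then $\|\zeta v_\lambda(t)\|\to0$ for each $t\in[0,1]$. Since $\|v_\lambda(t)\|_{H^2}=O(\lambda^2)$, integration by parts gives

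$$\|\zeta\nabla v_\lambda\|^2\le C\lambda^2\|\zeta v_\lambda\|=o(\lambda^2).$$

Therefore

$$\Big(i\partial_t-\frac{\mathsf H}{2\lambda}\Big)(\chi v_\lambda)=\frac1{2\lambda}\big(2\nabla\chi\cdot\nabla v_\lambda+(\Delta\chi-W\chi)v_\lambda\big)$$

is bounded in $L^2$ and tends to zero for each $t\in[0,1]$. By Duhamel's formula, $\|e^{-i\mathsf H/2\lambda}w-\chi v_\lambda(1)\|\to0$. Thus, for bounded continuous $f$,

$$\big\langle f\,e^{-i\mathsf H/2\lambda}e^{i\lambda\phi}u,\;e^{-i\mathsf H/2\lambda}e^{i\lambda\phi}u\big\rangle\longrightarrow\int(f\circ F_1)|u|^2 .$$

*Step 2: $F_1$ maps a leaf into a leaf.* Let $L$ be a leaf with $F_1(L)\subset\Omega$. For small $\epsilon$, the function $\zeta=(\epsilon-d_L)_+$ has compact support and $F_1(\operatorname{supp}\zeta)\subset\Omega$. If $f$ is continuous and visible, the operators

$$\zeta\,e^{-i\lambda\phi}e^{i\mathsf H/2\lambda}\,f\,e^{-i\mathsf H/2\lambda}e^{i\lambda\phi}\,\zeta$$

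belong to $\mathcal M$ and are uniformly bounded. By Step 1, density and polarisation, they converge weakly to multiplication by $\zeta^2(f\circ F_1)$. This continuous function is thus visible, so $f\circ F_1$ is constant on $L$.

*Step 3: conclusion.* Apply Step 2 to $t\phi$. The set $F_t(L)$ lies in one leaf until the first time that one of its points reaches the boundary. The function $\rho$, extended by zero, is constant on $F_t(L)$ up to and including this time. So all points reach the boundary together, and by convexity they do not return.

Differentiating $\phi\circ F_t$ at $t=0$ shows that $|\nabla\phi|^2$ is basic. Since $\mathcal S$ is a vector space, $I_{xy}$ is a well-defined isometry, and (3) follows. ■

Call $x$ *regular* if $y\mapsto\dim N_y$ is constant near $x$. This dimension is lower semicontinuous. Hence the regular points form a dense open set, which contains all points of maximal dimension.

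**Lemma 13** *(i) The space $\mathcal S$ separates leaves.*

*(ii) If $f$ is real, continuous, basic, and $C^1$ near $x$, then $\nabla f(x)\in N_x$. If $f$ is also $C^1$ near $y\sim x$, then $I_{xy}\nabla f(x)=\nabla f(y)$.*

*(iii) Near a regular point $x$, its leaf is a $C^1$ manifold whose normal space at $x$ is $N_x$.*

**Proof** Multiplying by a function of $\rho$, we may assume that $f$ is continuous, basic and compactly supported. Extend it by zero. In the definition of $f^\epsilon$, only points within $O(\sqrt\epsilon)$ of $x$ matter. So $f^\epsilon$ has compact support in $\Omega$ for small $\epsilon$.

For $z\in\Omega$, the inner infimum is $\inf_L\{f(L)+d_L(z)^2/2\epsilon\}$, which is basic. The same argument applies to the supremum. Thus $f^\epsilon\in\mathcal S$, and uniform convergence gives (i).

The increment $f^\epsilon(x+h)-f^\epsilon(x)$ lies between the infimum and the supremum of $f(w+h)-f(w)$ over $|w-x|=O(\sqrt\epsilon)$. Hence $\nabla f^\epsilon(x)\to\nabla f(x)$ if $f$ is $C^1$ near $x$. This gives (ii).

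For (iii), choose $\phi_1,\dots,\phi_q\in\mathcal S$ whose gradients form a basis of $N_y$ for all $y$ near $x$. In a suitable neighbourhood their joint level sets are connected manifolds. Every element of $\mathcal S$ is constant on these manifolds, so by (i) they coincide locally with the leaves. ■

### 4.4 Proving That There Is a Centre

**Proposition 14** *There is a leaf $\{o_1,o_2\}$ with $o_i\in\Omega_i$. Moreover, $d_1=d_2$.*

**Proof** Consider non-empty compact saturated sets $C=C_1\sqcup C_2\subset\Omega$ with both $C_i$ convex. An example is $\{\rho\ge\epsilon\}$ for small $\epsilon$. Choose one that minimises $\dim C_1+\dim C_2$. Let $R$ be the union of the relative boundaries of $C_1$ and $C_2$.

We claim that $R$ is saturated. A point of $C$ lies in $R$ exactly when it has an outer unit normal whose opposite is not an outer normal. Let $\nu$ be such a normal at $x$, and let $y\sim x$. For small $s>0$, put $x'=x+s\nu$. Lifting gives $y'\sim x'$ with $|y'-y|\le s$. Since $d_C(y')=s$, we have $y'=y+s\nu'$ for an outer unit normal $\nu'$ at $y$.

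The basic function $d_C$ is $C^1$ outside $C$, with gradients $\nu$ at $x'$ and $\nu'$ at $y'$. By Lemma 13 and (3), $x-s\nu\sim y-s\nu'$. Hence $d_C(y-s\nu')=d_C(x-s\nu)<s$, so $-\nu'$ is not an outer normal at $y$. This proves the claim.

If $R$ is non-empty, it meets both components. The basic function $d_R$ is concave on each $C_i$. The set where it attains its maximum on $C$ is compact, saturated, and convex in each component. It has smaller dimension in each component, a contradiction. So $R$ is empty and both $C_i$ are points.

Finally, apply (2) to the indicator of $\{d_C<r\}$. The two sides are of exact orders $r^{d_1}$ and $r^{d_2}$ as $r\to0$, so $d_1=d_2$. ■

The points $o_1,o_2$ have the same observed coordinates. We translate both models so that $o_i=0$, which does not change $\mathcal M$. Now $|x|^2$ and $x_1,\dots,x_k$ are smooth and basic. By Lemma 13, $N_x$ contains $x,e_1,\dots,e_k$, and

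$$I_{xy}x=y,\qquad I_{xy}e_j=e_j\quad(j\le k).$$

For $x\in\Omega_i$, $y\in\Omega_l$, $x\sim y$ and $\xi\in N_x$, statement (3) becomes

$$\xi\in\Omega_i\iff I_{xy}\xi\in\Omega_l,\qquad\text{and in that case}\quad\xi\sim I_{xy}\xi.\tag{4}$$

Call an orthogonal map $\Phi$ a *matching* if it fixes $e_1,\dots,e_k$, maps $\Omega_1$ onto $\Omega_2$, and satisfies $x\sim\Phi x$ for all $x\in\Omega_1$. In the original coordinates, a matching is a hidden isometry taking $Q_1$ to $Q_2$.

**Lemma 15** *If $N_x=\mathbb R^d$ for some $x$, then a matching exists.*

**Proof** The leaf of $x$ contains points $y\in\Omega_1$ and $z\in\Omega_2$. By (4), $I_{yz}$ is a matching. ■

## 5. At Most Three Hidden Coordinates

### 5.1 Setting

Choose $r>0$ so that both $\Omega_i$ contain the closed ball of radius $r$ about the origin. Let $\Sigma_i\subset\Omega_i$ be the sphere of radius $r$ in the hidden subspace. Then $\Sigma=\Sigma_1\sqcup\Sigma_2$ is saturated.

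It suffices to find $O\in O(n)$ such that $x\sim Ox$ for all $x\in\Sigma_1$. Indeed, $\Phi=\mathrm{id}\oplus O$ then agrees with $I_{x,Ox}$ on $\operatorname{span}(e_1,\dots,e_k,x)$. These subspaces cover $\mathbb R^d$, so $\Phi$ is a matching by (4).

The unknown weight $\psi$ can be removed by looking near the centre.

**Lemma 16** *A continuous basic function $f$ on $\Sigma$ has the same mean on $\Sigma_1$ and $\Sigma_2$ with respect to the uniform measure.*

**Proof** Let $x^h$ be the projection of $x$ onto the hidden subspace. Then $x^h\in N_x$ and $I_{xy}x^h=y^h$. By (4), the continuous function

$$f\big(rx^h/|x^h|\big)\,|x^h|\,(\epsilon-|x|)_+$$

is basic. Apply (2), divide by $\epsilon^{d+2}$, and let $\epsilon\to0$. This shows that $\psi_i(0)^2$ times the mean of $f$ on $\Sigma_i$ does not depend on $i$. Taking $f=1$ gives $\psi_1(0)=\psi_2(0)$. ■

### 5.2 Proving the Existence of a Matching

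Let $n\le3$. For $x\in\Sigma$ we have

$$N_x=\operatorname{span}(e_1,\dots,e_k,x)\oplus N_x',\qquad N'_x=N_x\cap T_x\Sigma .$$

By Lemma 15 we may assume that $N_x\ne\mathbb R^d$ everywhere in $\Omega$. In particular $n\ge2$, so the spheres are connected. If $N'_x=0$ throughout $\Sigma$, every element of $\mathcal S$ is constant on each $\Sigma_i$. Then $\Sigma$ is one leaf by Lemma 13(i) and Proposition 11(ii), and $O=\mathrm{id}$ works.

In the remaining case $n=3$, and $\dim N'_y=1$ on some leaf $L\subset\Sigma$. The points of $L$ are regular. So $L$ is a finite union of disjoint $C^1$ Jordan curves. Rescale each $\Sigma_i$ to the unit sphere. The spherical distance $\delta_{L'}$ from any leaf $L'\subset\Sigma$ is basic, since it is a function of $d_{L'}$.

Choose $\phi\in\mathcal S$ whose gradient along $\Sigma$ is non-zero at one point of $L$, and hence at all of them. Let $\xi_y$ be this gradient, normalised to length one, and put

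$$c_y(t)=y\cos t+\xi_y\sin t,\qquad y\in L .$$

By (4), the leaf $\gamma(t)$ containing $c_y(t)$ does not depend on $y\in L$.

**Lemma 17** *For $i=1,2$, there are a component $\Gamma_i$ of $L\cap\Sigma_i$, a point $p_i\in\Sigma_i$ and a number $t_i$ such that $\Gamma_i$ is a round circle centred at $p_i$ and $c_y(t_i)=p_i$ for all $y\in\Gamma_i$.*

**Proof** Choose a component $\Gamma$ of $L\cap\Sigma_i$ that bounds an open disc $D$ disjoint from $L$. After replacing $t$ by $-t$ within this proof if necessary, $\xi_y$ points into $D$ along all of $\Gamma$. Let $R\in(0,\pi)$ be the maximum of $\delta_L$ on $D$.

A shortest arc from $L$ to a point of $D$ leaves $\Gamma$ orthogonally into $D$, so it is part of some $c_y$. Therefore $\delta_L(c_y(t))=t$ on $[0,R]$ for one $y\in\Gamma$. Since $\delta_L$ is basic, this holds for all $y\in\Gamma$.

Call the arcs $c_y([0,R])$ *spokes*. Two distinct spokes can meet only at a common final point. An earlier meeting would produce a shortest path with a corner.

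The set $P=\{c_y(R):y\in\Gamma\}\subset D$ is connected. Suppose it is not a single point, so that it is uncountable. By Moore's theorem, some $p\in P$ is the endpoint of at most two spokes. As $p$ maximises $\delta_L$, the first variation formula shows that there are exactly two, and that they leave $p$ in opposite directions.

Thus $\delta_L(c_y(2R))=0$ for one $y\in\Gamma$, and hence for all. Each $c_y([R,2R])$ is then a shortest arc to $L$, that is, a reversed spoke. So $J(y)=c_y(2R)$ is a continuous involution of $\Gamma$. It has no fixed point, since $0<2R<2\pi$.

Such an involution exchanges the two arcs of $\Gamma$ between $y$ and $J(y)$. For $z\notin\{y,J(y)\}$, the paths $c_y([0,2R])$ and $c_z([0,2R])$ therefore have interlacing endpoints, and must meet in $D$. They can meet only if $c_y(R)=c_z(R)$. So $P$ is a single point after all.

The Jordan curve $\Gamma$ is contained in the circle of radius $R$ around this point, and hence equals it. ■

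**Proposition 18** *If $n\le3$, a matching exists.*

**Proof** Only the case above remains. By Lemma 17, the points of $\Sigma_i$ at distance $\vartheta$ from $p_i$ all lie in the leaf $\gamma(t_i+\vartheta)=\gamma(t_i-\vartheta)$.

Let $G$ be the group of isometries $g$ of $\mathbb R$ with $\gamma\circ g=\gamma$. It is closed, and it contains the translation by $2\pi$ and the reflections in $t_1$ and $t_2$. The map $\gamma$ is not constant. So the translations in $G$ form $(2\pi/m)\mathbb Z$ for some integer $m\ge1$, and

$$t_2-t_1=j\pi/m\quad\text{for some }j\in\mathbb Z.$$

We claim that $\gamma(s)=\gamma(t)$ implies $s\in Gt$. Fix $y\in\Gamma_1$. Suppose first that $u$ is close to $0$ and $\gamma(u')=\gamma(u)$. The gradient of $\phi$ along $\Sigma$ is non-zero at $c_y(u)$, and hence also at $c_y(u')$. Since $\phi$ is constant on circles around $p_1$, both gradients are tangent to $c_y$. Then (4) gives $\gamma(u+\cdot)=\gamma(u'\pm\cdot)$, so $u'\in Gu$.

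Consequently, for all $u$ close to $0$ and all $t$,

$$\delta_{\gamma(u)}(c_y(t))=\operatorname{dist}(t,Gu).$$

If $\gamma(s)=\gamma(t)$, it follows that $Gs$ and $Gt$ are equidistant from infinitely many points of the interval $\mathbb R/G$. Thus $Gs=Gt$, proving the claim.

We can now define a basic function $f$ on $\Sigma$ by giving it the value $\cos m(t-t_1)$ on $\gamma(t)$. It equals $\cos m\vartheta$ on $\Sigma_1$ and $(-1)^j\cos m\vartheta$ on $\Sigma_2$. If $m$ is even, then

$$\frac12\int_0^\pi\cos(m\vartheta)\sin\vartheta\,d\vartheta=\frac1{1-m^2}\ne0,\tag{5}$$

and Lemma 16 forces $j$ to be even. If $m$ and $j$ are both odd, replace $(p_2,t_2)$ by $(-p_2,t_2+\pi)$, which makes $j$ even.

In all cases we arrive at $\gamma(t_1+\cdot)=\gamma(t_2+\cdot)$. Any $O\in O(3)$ with $Op_1=p_2$ then satisfies $x\sim Ox$ on $\Sigma_1$. ■

### 5.3 Discussion

The integral (5) indicates what goes wrong in the next dimension. On the 3-sphere, the weight $\sin\vartheta$ becomes $\sin^2\vartheta$, which is orthogonal to $\cos4\vartheta$. The functions $\cos4\vartheta$ and $-\cos4\vartheta$ then have the same mean, although no isometry relates them. Section 8.1 turns this into a counterexample.

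## 6. Polytopes and Curved Bodies in Any Dimension

### 6.1 Setting

Let $\mathcal R\subset\Omega_1$ be the non-empty open set on which $\dim N_x$ is maximal. By Lemma 15, it suffices to show that this maximum is $d$.

**Lemma 19** *If $v\in\Omega_1$ is an isolated point of its leaf, then $x-v\in N_x$ for all $x$ in a dense open subset of $\mathcal R$.*

**Proof** On a small ball around $v$, the distance from the leaf of $v$ equals $|\cdot-v|$. By Lemma 13, for $z\sim z'$ in this ball we have $z-v\in N_z$ and $I_{zz'}(z-v)=z'-v$.

Choose $\epsilon>0$ so that $x\mapsto v+\epsilon(x-v)$ maps $\Omega_1$ into the ball. Let $x\in\mathcal R$ be such that its image $z$ is regular. These $x$ form a dense open subset of $\mathcal R$. By (3), the inverse dilation maps the part of the leaf of $z$ near $z$ into the leaf of $x$. Comparing tangent spaces gives $N_x\subset N_z$. Maximality gives equality, so $x-v\in N_x$. ■

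### 6.2 Proving the Existence of a Matching

**Proposition 20** *If $Q_1$ is a polytope, a matching exists.*

**Proof** By (4), the set $C=\frac12Q_1\sqcup\frac12Q_2$ is saturated. The nearest-point projection onto it is $Px=x-\nabla(d_C^2/2)(x)$. By Lemma 13 and (3), $x\sim y$ implies $Px\sim Py$.

Let $v$ be a vertex of $\frac12Q_1$, let $L$ be its leaf, and let $y\in L\cap\Omega_1$. Choose $x'\in\Omega_1\setminus C$ so that $P=v$ near $x'$. Lifting gives $y'\sim x'$ with $|y'-y|\le|x'-v|=d_C(y')$, so $Py'=y$.

The saturated set $P^{-1}(L)$ contains a neighbourhood of $x'$, and hence one of $y'$. So $|P|$ is constant near $y'$. On a dense open subset of $\Omega_1$, the map $P$ is locally the orthogonal projection onto the affine hull of a face. Such a projection has locally constant norm only if the face is a vertex. By continuity, $y=Py'$ is a vertex.

Thus every vertex $v$ of $\frac12Q_1$ is isolated in its leaf. By Lemma 19, there is a point $x$ with $x-v\in N_x$ for all vertices $v$. These vectors span $\mathbb R^d$. ■

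**Proposition 21** *Under condition (c) of Theorem 1, a matching exists.*

**Proof** On $\Omega_1$, the function $a_-$ has a unique minimiser $\bar p$. Its Hessian $A$ at $\bar p$ is positive definite with distinct eigenvalues. Choose $p=(p_1,\bar p)\in\Omega_1$. As $x_1$ and $a_-$ are basic, the leaf of $p$ meets $\Omega_1$ only at $p$.

For $x\sim y$ in $\Omega_1$, Lemma 13 and (3) now give

$$p+t(x-p)\sim p+t(y-p),\qquad0\le t\le1.$$

Evaluate $a_-$ at these points and let $t\to0$. With $w=\bar x-\bar p$, we find that $f_1(x)=\langle Aw,w\rangle$ takes equal values at $x$ and $y$.

Let $\mathcal F$ consist of the real smooth functions on $\mathcal R$ that take equal values at equivalent points. For $f\in\mathcal F$, Lemma 13(iii) gives $\nabla f(x)\in N_x$. Differentiating $f(x+\xi)=f(y+I_{xy}\xi)$ at $\xi=0$ gives $I_{xy}\nabla f(x)=\nabla f(y)$. So $\mathcal F$ is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$.

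By induction, $\langle A^jw,w\rangle\in\mathcal F$ for all $j\ge1$. Hence $N_x$ contains $e_1$ and all vectors $(0,A^jw)$, $j\ge1$. These span $\mathbb R^d$ whenever $w$ has a non-zero component along each eigenvector of $A$. This is the case for almost every $x\in\mathcal R$. ■

## 7. Recovering the Drift

The following result completes the proof of Theorem 1.

**Proposition 22** *If $\Phi$ is a matching and $\partial Q_1$ is $C^2$, then $\psi_2\circ\Phi=\psi_1$.*

**Proof** With $\beta=\partial_\nu\log\psi$, integration by parts gives

$$\mathfrak h(u,u)=\int_\Omega\big(|\nabla u|^2+W|u|^2\big)-\int_{\partial\Omega}\beta|u|^2.\tag{6}$$

We show that $\Phi$ preserves both $W$ and $\beta$.

*The potential.* A symmetry $U$ commutes with functions of $\rho$ and with powers of $\mathsf H$. By interior elliptic regularity it preserves $C_c^\infty(\Omega)$. On this space it commutes with $\mathsf E=-\frac14[\mathsf H,|x|^2]=x\cdot\nabla+d/2$, and hence with

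$$2\mathsf H-[\mathsf H,\mathsf E]=2W+x\cdot\nabla W=:g.$$

So $g$ is visible and continuous, and thus basic. Since $W(x)=\int_0^1t\,g(tx)\,dt$, we obtain $W_2\circ\Phi=W_1$.

*The boundary term.* Let $\ell=a_+-a_-$. Take $w\in\mathcal K\cap H^1$ vanishing where $\ell<\delta$, for some $\delta>0$. By Assumption 2, $w$ has compact support in the interiors of the projections of the bodies along $e_1$. There $a_-$ is $C^2$. Symmetries preserve this class of functions $w$.

Let $\eta$ be real and smooth on $[0,\infty)$, supported in $[0,1)$, with $\eta(0)=1$. Put

$$u_\epsilon=\eta\big((x_1-a_-)/\epsilon\big)\,w.$$

The first factor is visible, so $Uu_\epsilon$ is obtained by replacing $w$ with $Uw$. Insert $u_\epsilon$ in (6) and use $\int_0^\infty\eta\eta'=-\frac12$. This gives

$$\mathfrak h(u_\epsilon,u_\epsilon)=\frac{\|\eta'\|_{L^2}^2}{\epsilon}\int(1+|\nabla a_-|^2)|w|^2d\bar x-\int\kappa|w|^2d\bar x+O(\epsilon),$$

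where

$$\kappa=\tfrac12\Delta a_-+\beta(a_-,\bar x)\sqrt{1+|\nabla a_-|^2}.$$

Comparing constant terms shows that $U$ preserves $\int\kappa|w|^2d\bar x=\int_\Omega(\kappa/\ell)|w|^2dx$.

Let $\zeta$ be a real smooth function vanishing near $0$, and apply this to $\zeta(\ell)w$ for arbitrary $w\in\mathcal K\cap H^1$. We find that the bounded continuous function $\zeta(\ell)^2\kappa/\ell$ commutes with $U$ on $\mathcal K$. By Lemma 9 it is visible. Hence $\kappa$ is basic.

The map $\Phi$ preserves $a_-$, and therefore $\Delta a_-$ and $|\nabla a_-|$. So $\beta_2\circ\Phi=\beta_1$ on the graph of $a_-$. The same argument applies to $a_+$. By Assumption 2, these two graphs are dense in the boundary.

By (6), $\Phi$ identifies the forms of the two models. Their kernels are spanned by the positive unit vectors $\psi_1$ and $\psi_2$, which must therefore correspond. ■

When the whole model is identified in this way, $\Phi$ carries the first process to the second in law. Conditional expectation commutes with affine maps. So $\Phi$ also carries the optimal prediction of the full state, given the past observations, from one model to the other.

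## 8. Processes That Cannot Be Told Apart

We now prove Theorem 2. In both examples, $y$ denotes a block of coordinates containing all observed ones, and we show that its law as a process is the same in both models.

### 8.1 Four Hidden Coordinates

Write $x=(y,s,b)\in\mathbb R^{d-4}\times\mathbb R\times\mathbb R^3$ and $\zeta=s+i|b|$. Put $\varphi_\pm(\zeta)=\zeta\pm\epsilon\zeta^5$ and

$$F_\pm=|y|^2+|\varphi_\pm(\zeta)|^2=|x|^2\pm2\epsilon|\zeta|^2\operatorname{Re}\zeta^4+\epsilon^2|\zeta|^{10},$$

$$\psi_\pm=\frac{\operatorname{Im}\varphi_\pm(\zeta)}{|b|}=1\pm\epsilon\big(5s^4-10s^2|b|^2+|b|^4\big).$$

Both are polynomials in $x$. For small $\epsilon>0$, on the ball $|x|\le2$, the function $\psi_\pm$ is positive and $F_\pm$ has positive definite Hessian. Also $F_\pm>1$ on the boundary of this ball. Hence

$$Q_\pm=\{|x|\le2:F_\pm\le1\}$$

is strictly convex with real-analytic boundary. Take $\sigma=1$, and $V_\pm=\log\psi_\pm$ on a neighbourhood of $Q_\pm$. The stationary density is proportional to $\psi_\pm^2$.

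*The bodies are not congruent.* Both are symmetric about the origin, so a congruence would fix it. For fixed $|x|$, the function $F_\pm$ is largest exactly when $y=0$ and $\pm\zeta^4>0$. These conditions therefore describe the boundary points nearest to the origin. For $Q_+$, these points form one 2-sphere and two isolated points. For $Q_-$, they form two 2-spheres.

*The laws agree.* Let $K_\pm\subset\mathbb R^{d-4}\times\mathbb C$ be the section of $Q_\pm$ given by $b=(r,0,0)$, with $\zeta=s+ir$ and $r\in\mathbb R$. We drop the sign for the moment. Since $\varphi$ is holomorphic, it is harmonic, and on $K$

$$\nabla F\cdot\nabla\varphi=2|\varphi'|^2\varphi.$$

So $\partial_\nu\varphi=\beta\varphi$ on $\partial K$, with the *real* coefficient $\beta=2|\varphi'|^2/|\nabla F|$. Let $\mathsf R$ be the self-adjoint operator $-\Delta$ on $K$ with boundary condition $\partial_\nu u=\beta u$. The function $h=\operatorname{Im}\varphi=r\psi$ lies in its kernel.

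For functions $f$ on $Q$ that are invariant under $O(3)$ acting on $b$, consider the map $f\mapsto hf|_K$. It is a constant multiple of an isometry from $L^2(\psi^2dx)$ into $L^2(K)$. For smooth invariant $f$ and $r\neq0$, on the section,

$$\psi^{-2}\operatorname{div}_{\mathbb R^d}(\psi^2\nabla f)=h^{-2}\operatorname{div}_K(h^2\nabla f)=h^{-1}\Delta_K(hf).$$

The Neumann condition for $f$ becomes the condition $\partial_\nu u=\beta u$ for $u=hf$. The invariant functions have an orthonormal basis of Neumann eigenfunctions that are smooth up to the boundary. Hence the map intertwines the semigroup of $X$ with $e^{-t\mathsf R/2}$.

For deterministic times $0=s_0<\dots<s_m$ and bounded functions $g_j$ of $y$, it follows that

$$\mathbb E\prod_jg_j(X_{s_j})=\frac{\langle\mathsf Bh,h\rangle}{\langle h,h\rangle},\qquad\mathsf B=g_0\,e^{-(s_1-s_0)\mathsf R/2}g_1\cdots e^{-(s_m-s_{m-1})\mathsf R/2}g_m.\tag{7}$$

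Let $\omega=e^{i\pi/4}$, so that $\varphi_+(\omega\zeta)=\omega\varphi_-(\zeta)$. The rotation $\zeta\mapsto\omega\zeta$ identifies $(K_-,\mathsf R_-)$ with $(K_+,\mathsf R_+)$, and $h_-$ with $\operatorname{Im}(\bar\omega\varphi_+)$. Both models are thus described by (7) on $K_+$, with $h=\operatorname{Im}(c\varphi_+)$ for $c=1$ and $c=\bar\omega$ respectively.

The operator $\mathsf B$ commutes with the rotation $\zeta\mapsto i\zeta$. The functions $\varphi_+$ and $\bar\varphi_+$ are eigenvectors of this rotation, with different eigenvalues $i$ and $-i$. The cross terms therefore vanish, and for every $|c|=1$,

$$\big\langle\mathsf B\operatorname{Im}(c\varphi_+),\operatorname{Im}(c\varphi_+)\big\rangle=\tfrac14\big(\langle\mathsf B\varphi_+,\varphi_+\rangle+\langle\mathsf B\bar\varphi_+,\bar\varphi_+\rangle\big).$$

The same holds with $\mathsf B$ replaced by the identity. So (7) does not depend on $c$, and the two laws agree. ■

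### 8.2 Six Hidden Coordinates and No Drift

Write $x=(y,z)\in\mathbb R^{d-6}\times\mathbb C^3$ and $z\cdot z=\sum_jz_j^2$. Put $s=|z|^2$, and let $F=|z|^4-2|z\cdot z|^2$ be Cartan's quartic. Direct differentiation gives

$$|\nabla s|^2=4s,\qquad\nabla s\cdot\nabla F=8F,\qquad|\nabla F|^2=16s^3,\qquad\Delta F=0.\tag{8}$$

For small $\epsilon>0$, the bodies

$$Q_\pm=\{|x|\le2:|x|^2\pm\epsilon F\le1\}$$

are strictly convex with real-analytic boundaries. Take $V=0$ and $\sigma=1$.

*The laws agree.* Let $m_j$ be the $j$-th moment of $F$ on the unit sphere of $\mathbb C^3$. Integrating the spherical Laplacian of $F^j$ and using (8) gives $m_1=0$ and $(j+1)m_j=(j-1)m_{j-2}$. So the distribution of $F$ on the sphere is symmetric. Consequently, $(y,s,F)$ under the uniform measure on $Q_+$ has the same law as $(y,s,-F)$ under the uniform measure on $Q_-$.

Both bodies are invariant under $U(1)\times O(3)$ acting on $z$. The invariant polynomials in $z$ are generated by the trace and determinant of the Gram matrix of $(\operatorname{Re}z,\operatorname{Im}z)$, and hence by $s$ and $F$. By averaging, polynomials $p(y,s,F)$ are dense among the invariant functions in $H^1(Q_\pm)$.

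The map $p(y,s,F)\mapsto p(y,s,-F)$ therefore extends to a unitary between the invariant subspaces of the two $L^2$ spaces. It fixes the constant function and commutes with functions of $y$. It preserves the Dirichlet form, because (8) is unchanged when $F$ is replaced by $-F$. Hence it intertwines the semigroups, and the laws of $y$ agree.

*The bodies are not congruent.* A congruence would again fix the origin. The boundary points nearest to the origin generate the cone $\{y=0,\ z\cdot z=0\}$ for $Q_+$, and the cone $\{y=0,\ |z\cdot z|=|z|^2\}$ for $Q_-$. The second cone contains the real subspace $\mathbb R^3$. The first contains no three-dimensional real subspace, since its complex span would be a totally isotropic subspace of $\mathbb C^3$ of dimension at least two. ■

## 9. Learning Q from One Trajectory

**Proof of Theorem 3** We first show that the output law depends continuously on the model. Let $\theta'\to\theta$. The stationary laws converge in total variation, so we can couple the initial points with $\mathbb E|X_0-X_0'|^2\to0$. Drive both processes by the same Brownian motion.

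Eventually both bodies contain a fixed ball $B(c,r)$. Any outer unit normal $\nu$ at $x\in\partial Q$ satisfies

$$\langle x-c,\nu\rangle\ge r,\qquad\langle x'-x,\nu\rangle\le d_H(Q,Q')\quad\text{for }x'\in Q',$$

and likewise with the bodies exchanged. The first inequality and Itô's formula for $|X_t-c|^2$ give $\mathbb E[\Lambda_t+\Lambda_t']\le C(1+t)$. The second gives, for $t$ in a bounded interval,

$$\mathbb E|X_t-X'_t|^2\le o(1)+C\int_0^t\mathbb E|X_s-X'_s|^2ds+2d_H(Q,Q')\,\mathbb E[\Lambda_t+\Lambda'_t].$$

By Gronwall's lemma, $\mathbb E|X_t-X_t'|^2\to0$ for each $t$. Thus the output laws converge weakly.

Choose continuous functions $g_l$, $l\ge1$, bounded by 1, such that $g_l$ depends on at most $l$ consecutive observations and the expectations of all $g_l$ determine the output law. Let $\hat\theta_N$ minimise

$$\sum_{l\le N}2^{-l}\Big|\frac1N\sum_{j<N}g_l(Y_j,Y_{j+1},\dots)-\mathbb E_{\theta'}[g_l]\Big|$$

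over $\theta'\in\Theta$, up to an error $1/N$. Taking the first suitable element of a fixed dense sequence makes $\hat\theta_N$ measurable.

The sampled chain is ergodic, because $1$ is a simple eigenvalue of its transition operator $\tau(\sigma^2\mathsf H/2)$. Adding i.i.d. noise preserves ergodicity. By Birkhoff's theorem, the criterion at the true model tends to zero almost surely.

By continuity, every limit point of $(\hat\theta_N)$ then has the true output law. Theorem 1 identifies each such limit point up to a hidden isometry, including its drift when $\partial Q$ is $C^2$. Compactness of $\Theta$ gives the stated convergence. ■

## 10. Conclusion

For reflected diffusions with gradient drift and isotropic noise, in convex bodies satisfying Assumption 2, we have determined how many coordinates can be hidden without ever losing the body: exactly three. Polytopes and bodies satisfying condition (c) remain identifiable in every dimension. In these cases, and within a compact family of models, the constraint set can be learned from one noisy trajectory up to an isometry of the hidden coordinates.

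Several questions remain open. If the drift is known to vanish, we prove uniqueness for at most three hidden coordinates and non-uniqueness for at least six, but we do not settle four and five. We identify the drift only for $C^2$ boundaries, and our argument needs reversibility. Finally, Theorem 3 gives no rate of convergence, and we make no claim that its estimator is computationally efficient.
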